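# Online Convex Optimisation: The Optimal Switching Regret by Bisection

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the theorem of Pasteris, Hicks, Mavroudis and Herbster that their algorithm RESET has switching regret $\mathcal{O}(\sum_k\sqrt{\Lambda_k})$ on all segmentations at once, where the $\Lambda_k$ are the segment lengths. We give a much shorter proof, for the same algorithm, under the same hypothesis and with no loss in the constants. Each moment of time receives a budget proportional to the inverse square root of its distance to the nearest segment boundary. If the regret exceeded the total budget, repeated halving of the horizon would find a single interval on which the base algorithm breaks its own guarantee. No segment is ever decomposed into dyadic pieces. The same argument gives the bounds for prediction with expert advice and for dynamic regret.

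## 1 Introduction

In online convex optimisation a learner repeatedly picks an action and is then charged by a convex loss function. Its *switching regret* on a segmentation of the trials compares it with the best sequence of actions that changes only between segments. A learner that is told the segment lengths $\Lambda_k$ can obtain $\mathcal{O}(\sum_k\sqrt{\Lambda_k})$ by restarting a standard *base algorithm* at each boundary. Pasteris, Hicks, Mavroudis and Herbster [7] proved that their meta-algorithm RESET attains this optimal rate without knowing the segmentation.

Their proof breaks every segment into maximal dyadic intervals. An induction over a tree charges the overhead of the meta-algorithm to these intervals, and a separate combinatorial argument reassembles the intervals into segments.

In this paper we remove the decomposition, and with it both of those arguments. We write the desired bound as an integral over time, so that it splits exactly when an interval is halved. The amount by which the regret exceeds the bound is then subadditive, after a simple correction. Hence a violation can be followed down to one dyadic interval inside one segment, where it is ruled out in a line. The only outside result that this proof uses is Hoeffding's lemma.

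**Related works:** The algorithm and the regret rates proved here are from [7], and our contribution is the proof. Strongly adaptive algorithms [3, 5] bound the regret on each individual segment, at the price of a factor that grows with the horizon. For two experts, Panigrahy and Popat [6] had already obtained $\mathcal{O}(\sum_k\sqrt{\Lambda_k})$ with a different algorithm. They use a probabilistic induction over dyadic intervals, together with the same decomposition of segments as [7]. More recently, [10] extended the segment-tree analysis to strongly convex and exp-concave losses, and [9] used the guarantees of [7, 10] as black boxes to bound dynamic regret. We know of no earlier proof of the theorem that avoids the decomposition.

Three classical ideas enter our argument. The correction is the usual strengthening of a divide-and-conquer bound by a lower-order term [2, Section 4.3]. Comparing the length of a dyadic interval with its distance to a boundary is the idea behind the Whitney decomposition [8, Chapter VI]. Following a violation through successive subdivisions is familiar from Goursat's proof of Cauchy's theorem.

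**Notation:** For integers $q\le s$ we write $\langle q,s\rangle:=\{q,\dots,s\}$ and $[s]:=\langle 1,s\rangle$. The *span* of $\langle q,s\rangle$ is the real interval $[q-1,s]$, whose length is $|\langle q,s\rangle|$.

## 2 Problem and Results

This section recalls the setting of [7] and states what we prove.

### 2.1 Online Convex Optimisation

Let $\mathcal{X}$ be a bounded convex set in a euclidean space. On trial $t\in[T]$ the learner picks $\boldsymbol{x}_t\in\mathcal{X}$, after which it sees a convex function $\ell_t$ on $\mathcal{X}$ whose subgradients lie in a known bounded set. As in [7], the losses take values in $[0,1]$ and $T=2^\tau$ for an integer $\tau\ge0$.

### 2.2 Switching Regret

A *segment* is a set $\langle q,s\rangle\subseteq[T]$, and a *segmentation* is a partition of $[T]$ into segments. The static regret on a segment $\mathcal{I}$ and the switching regret on a segmentation $\mathcal{S}$ are:

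$$R(\mathcal{I}):=\sup_{\boldsymbol{x}^*\in\mathcal{X}}\sum_{t\in\mathcal{I}}\big(\ell_t(\boldsymbol{x}_t)-\ell_t(\boldsymbol{x}^*)\big)\quad;\quad R^\dagger(\mathcal{S}):=\sum_{\mathcal{I}\in\mathcal{S}}R(\mathcal{I})\,.$$

The constants of [7] are:

$$c:=\sqrt2/(\sqrt2-1)\quad;\quad d:=\sqrt{8\ln(2)}/(3-2\sqrt2)\,.$$

**Theorem 2.1.** *Assume that, for each $\Lambda\in[T]$, the base algorithm with parameter $\Lambda$ guarantees $R([\Lambda])\le\gamma\sqrt{\Lambda}$. Then* RESET *satisfies, for every segmentation $\mathcal{S}$:*

$$R^\dagger(\mathcal{S})\le\Big(c\gamma+\tfrac58\,d\Big)\sum_{\mathcal{I}\in\mathcal{S}}\sqrt{|\mathcal{I}|}\,.$$

*Proof.* See Sections 4.1 to 4.3. □

This is the main theorem of [7] (Theorem 2.2 there) with $\frac58d$ in place of $d$. The factor $\frac58$ comes only from using the textbook constant for HEDGE, and the original proof could be improved in the same way.

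When $\gamma$ is large, the following form is better on short segments.

**Theorem 2.2.** *Under the same assumption,* RESET *satisfies, for every segmentation $\mathcal{S}$:*

$$R^\dagger(\mathcal{S})\le\sum_{\mathcal{I}\in\mathcal{S}}\min\Big\{3|\mathcal{I}|\,,\,(4\gamma+11)\sqrt{|\mathcal{I}|}\Big\}\,.$$

*Proof.* See Section 4.4. □

For prediction with $N\ge2$ experts, HEDGE [4] is a base algorithm with $\gamma=\sqrt{\ln(N)/2}$ [1, Theorem 2.2]. Theorem 2.2 then gives $\mathcal{O}(\sum_k\min\{\Lambda_k,\sqrt{\Lambda_k\ln(N)}\})$. This rate is stated in [7] without the details for short segments.

### 2.3 Dynamic Regret

Let $\mathcal{E}=(\boldsymbol{\epsilon}_1,\dots,\boldsymbol{\epsilon}_{T+1})$ be a sequence in $\mathcal{X}$. The dynamic regret against $\mathcal{E}$ and the path length of $\mathcal{E}$ on a segment $\mathcal{I}$ are:

$$R^*(\mathcal{E}):=\sum_{t\in[T]}\big(\ell_t(\boldsymbol{x}_t)-\ell_t(\boldsymbol{\epsilon}_t)\big)\quad;\quad P(\mathcal{E},\mathcal{I}):=\sum_{t\in\mathcal{I}}\|\boldsymbol{\epsilon}_{t+1}-\boldsymbol{\epsilon}_t\|_2\,.$$

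We also recover Theorem 2.4 of [7], with an explicit constant. Here $\mathcal{X}$ is taken to be closed, so that projections exist.

**Theorem 2.3.** *Let $D,G>0$ bound the diameter of $\mathcal{X}$ and the norms of the subgradients respectively. Let the base algorithm be projected online gradient descent* [11] *with step size $D/(G\sqrt\Lambda)$. Then* RESET *satisfies, for every $\mathcal{E}$ and every segmentation $\mathcal{S}$:*

$$R^*(\mathcal{E})\le\Big(cG(D+1)+\tfrac58\,d\Big)\sum_{\mathcal{I}\in\mathcal{S}}\sqrt{(1+P(\mathcal{E},\mathcal{I}))|\mathcal{I}|}\,.$$

*Proof.* See Section 4.5. □

## 3 The Algorithm

We restate RESET without changing it. For each *level* $i\in\langle0,\tau\rangle$, divide $[T]$ into consecutive segments of length $2^i$, called the *blocks* of level $i$. A block of level $i\ge1$ is the union of two blocks of level $i-1$, called its *halves*.

### 3.1 The Base Algorithm

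On each block $B$ of level $i$, a fresh copy of the base algorithm is run with parameter $2^i$. Let $\boldsymbol{w}^i_t$ be its action on trial $t\in B$. The assumption of Theorem 2.1 gives, for all $\boldsymbol{x}^*\in\mathcal{X}$:

$$\sum_{t\in B}\big(\ell_t(\boldsymbol{w}^i_t)-\ell_t(\boldsymbol{x}^*)\big)\le\gamma\sqrt{|B|}\,.\tag{1}$$

The static regret on a single trial is never negative, so $\gamma\ge0$.

### 3.2 RESET

On trial $t$, RESET computes:

$$\boldsymbol{z}^0_t:=\boldsymbol{w}^0_t\quad;\quad\boldsymbol{z}^i_t:=\mu^i_t\boldsymbol{w}^i_t+(1-\mu^i_t)\boldsymbol{z}^{i-1}_t\quad\text{for } 1\le i\le\tau$$

and plays $\boldsymbol{x}_t:=\boldsymbol{z}^\tau_t$. The weight $\mu^i_t$ equals $1/2$ on the first trial of each block of level $i$. Within the block it is updated, with $\eta_i:=\sqrt{2\ln(2)/2^i}$, by:

$$\mu^i_{t+1}:=\frac{\mu^i_t\exp(-\eta_i\ell_t(\boldsymbol{w}^i_t))}{\mu^i_t\exp(-\eta_i\ell_t(\boldsymbol{w}^i_t))+(1-\mu^i_t)\exp(-\eta_i\ell_t(\boldsymbol{z}^{i-1}_t))}\,.$$

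Only $\tau+1$ copies of the base algorithm are active at a time, which gives the logarithmic time and space overhead of [7].

### 3.3 Comparison to the Original Analysis

Both proofs start from inequalities (2) and (3) below, which record the standard guarantees of the algorithm's components. From there, [7] takes three steps:

- It sorts the blocks into stationary, fundamental and relevant ones, and attaches to each relevant block the set of its fundamental descendants.
- It proves by induction a regret bound containing a separate geometric sum for each such descendant (Lemmas 4.5 and 4.6 there).
- It bounds the sum of $\sqrt{|B|}$ over the fundamental blocks of a segment (Lemma 4.7 there). This takes a second induction over sets of powers of two, a proof that no length occurs three times, and a split of the blocks into two families.

We use none of these steps. In their place are the two elementary integrals (4) and (6) and the subadditivity (5).

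## 4 Analysis

We first prove Theorem 2.1 and then adapt the argument to the other two theorems. The two lemmas in this section are the standard bounds for HEDGE and for gradient descent. Their proofs are included in Appendix A.

Fix a segmentation $\mathcal{S}$ and actions $\boldsymbol{\epsilon}_1,\dots,\boldsymbol{\epsilon}_T$ that are constant on each of its segments. For a block $B$ of level $i$, let:

$$r(B):=\sum_{t\in B}\big(\ell_t(\boldsymbol{z}^i_t)-\ell_t(\boldsymbol{\epsilon}_t)\big)\,.$$

It suffices to bound $r([T])$, since its supremum over all such actions is $R^\dagger(\mathcal{S})$. Put $\xi:=1/(\sqrt2-1)$ and $\beta:=\frac58\sqrt{2\ln(2)}$, so that:

$$c=\sqrt2\,\xi=1+\xi\quad;\quad c^2\beta=\tfrac58\,d\,.$$

### 4.1 Hedge

On each block, the weight $\mu^i_t$ follows HEDGE with two experts.

**Lemma 4.1.** *Every block $B$ of level $i\ge1$ satisfies:*

$$\sum_{t\in B}\ell_t(\boldsymbol{z}^i_t)\le\min\left\{\sum_{t\in B}\ell_t(\boldsymbol{w}^i_t)\,,\,\sum_{t\in B}\ell_t(\boldsymbol{z}^{i-1}_t)\right\}+\beta\sqrt{|B|}\,.$$

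If $B$ has halves $B'$ and $B''$, the second term of the minimum gives:

$$r(B)\le r(B')+r(B'')+\beta\sqrt{|B|}\,.\tag{2}$$

If $B$ lies inside a segment of $\mathcal{S}$, the first term and (1) give:

$$r(B)\le(\gamma+\beta)\sqrt{|B|}\,.\tag{3}$$

At level $0$, inequality (3) follows from (1) alone because $\boldsymbol{z}^0_t=\boldsymbol{w}^0_t$.

### 4.2 The Budget

A *cut* is an endpoint of the span of a segment of $\mathcal{S}$. In particular, $0$ and $T$ are cuts. Let $\delta(y)$ be the distance from $y\in[0,T]$ to the nearest cut. The *budget* of any segment $\langle q,s\rangle$ is:

$$\nu(\langle q,s\rangle):=\xi(\gamma+c\beta)\int_{q-1}^{s}\frac{\mathrm{d}y}{2\sqrt{\delta(y)}}\,.$$

Budgets add over adjacent segments. On the span of a segment $\mathcal{I}\in\mathcal{S}$, the function $\delta$ is the distance to the nearer end, so:

$$\nu(\mathcal{I})=2\xi(\gamma+c\beta)\int_0^{|\mathcal{I}|/2}\frac{\mathrm{d}u}{2\sqrt u}=\Big(c\gamma+\tfrac58\,d\Big)\sqrt{|\mathcal{I}|}\,.\tag{4}$$

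Theorem 2.1 will therefore follow from $r([T])\le\nu([T])$.

### 4.3 Performing the Bisection

Define the *excess* of a block $B$ by:

$$E(B):=r(B)+\xi\beta\sqrt{|B|}-\nu(B)\,.$$

Since $(1+\xi)\sqrt{|B|}=2\xi\sqrt{|B|/2}$ and budgets add, inequality (2) says exactly that:

$$E(B)\le E(B')+E(B'')\,.\tag{5}$$

Suppose that $E([T])>0$. Start from $[T]$ and, as long as the current block is not inside a segment of $\mathcal{S}$, use (5) to pass to a half with positive excess. This stops at a single trial at the latest. We reach a block $B$ that lies inside a segment of $\mathcal{S}$ and has $E(B)>0$. Let $n:=|B|$.

One end of the span of $B$ is within distance $n$ of a cut. This is clear if $B=[T]$. Otherwise the span of the previous block has length $2n$ and contains a cut, so its midpoint is such an end. The point of the span of $B$ at distance $u$ from that end thus has $\delta\le n+u$. Hence:

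$$\nu(B)\ge\xi(\gamma+c\beta)\int_0^n\frac{\mathrm{d}u}{2\sqrt{n+u}}=(\gamma+c\beta)\sqrt n\ge r(B)+\xi\beta\sqrt n\,,\tag{6}$$

where the last step uses (3) and $c=1+\xi$. This contradicts $E(B)>0$.

So $E([T])\le0$, and in particular $r([T])\le\nu([T])$. Theorem 2.1 is proved. □

### 4.4 Short Segments

The bisection works for any additive budget that satisfies $\nu(B)\ge r(B)+\xi\beta\sqrt n$ on the final block. To prove Theorem 2.2, we use instead:

$$\nu(\langle q,s\rangle):=\int_{q-1}^s\min\Big\{3\,,\,(\gamma+c\beta)\sqrt{2/\delta(y)}\Big\}\,\mathrm{d}y\,.$$

On the span of the final block we have $\delta\le2n$. We also have $r(B)\le n$, since losses lie in $[0,1]$. Together with (3) and $1+\xi\beta<3$, these facts give:

$$\nu(B)\ge\min\big\{3n\,,\,(\gamma+c\beta)\sqrt n\big\}\ge r(B)+\xi\beta\sqrt n\,.$$

So again $r([T])\le\nu([T])=\sum_{\mathcal{I}\in\mathcal{S}}\nu(\mathcal{I})$. Integrating each term of the minimum separately gives, for $\mathcal{I}\in\mathcal{S}$:

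$$\nu(\mathcal{I})\le\min\Big\{3|\mathcal{I}|\,,\,4(\gamma+c\beta)\sqrt{|\mathcal{I}|}\Big\}\,.$$

Theorem 2.2 follows because $4c\beta<11$. □

### 4.5 Dynamic Regret Analysis

Now let $\mathcal{E}$ be arbitrary and define $r$ using $\mathcal{E}$. Constancy of the comparator was needed only to obtain (3). Following [7], we restore (3) by refining $\mathcal{S}$ and applying a bound that goes back to [11].

**Lemma 4.2.** *In the setting of Theorem 2.3, every block $B=\langle q,s\rangle$ of level $i$ satisfies:*

$$\sum_{t\in B}\big(\ell_t(\boldsymbol{w}^i_t)-\ell_t(\boldsymbol{\epsilon}_t)\big)\le G\left(D+\sum_{t=q}^{s-1}\|\boldsymbol{\epsilon}_{t+1}-\boldsymbol{\epsilon}_t\|_2\right)\sqrt{|B|}\,.$$

Split each $\mathcal{I}\in\mathcal{S}$ into pieces from left to right, closing a piece as soon as its path length exceeds $1$ or $\mathcal{I}$ ends. This produces at most $1+P(\mathcal{E},\mathcal{I})$ pieces. Each piece has path length at most $1$ once its last trial is removed.

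By Lemmas 4.1 and 4.2, inequality (3) holds with $\gamma:=G(D+1)$ for every block inside a piece. Sections 4.2 and 4.3, applied to the segmentation formed by all the pieces $\mathcal{J}$, then give:

$$R^*(\mathcal{E})=r([T])\le\Big(c\gamma+\tfrac58\,d\Big)\sum_{\mathcal{J}}\sqrt{|\mathcal{J}|}\,.$$

By the Cauchy–Schwarz inequality, the pieces of $\mathcal{I}$ contribute at most $\sqrt{(1+P(\mathcal{E},\mathcal{I}))|\mathcal{I}|}$ to the sum. This proves Theorem 2.3. □

## A Proofs

Both proofs are standard, and follow [1, Theorem 2.2] and [11] respectively.

### A.1 Lemma 4.1

Write $B=\langle q,s\rangle$, $\eta:=\eta_i$, $a_t:=\ell_t(\boldsymbol{w}^i_t)$ and $b_t:=\ell_t(\boldsymbol{z}^{i-1}_t)$. For $t\in\langle q,s+1\rangle$ let:

$$W_t:=\tfrac12\exp\Big(-\eta\sum_{k=q}^{t-1}a_k\Big)+\tfrac12\exp\Big(-\eta\sum_{k=q}^{t-1}b_k\Big)\,.$$

By the update rule, for $t\in B$ the first summand equals $\mu^i_tW_t$. Hoeffding's lemma [1, Lemma A.1] states that $\ln\mathbb{E}[e^{-\eta X}]\le-\eta\,\mathbb{E}[X]+\eta^2/8$ for every random variable $X$ with values in $[0,1]$. Applying it, and then the convexity of $\ell_t$, we obtain:

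$$\ln\frac{W_{t+1}}{W_t}=\ln\big(\mu^i_te^{-\eta a_t}+(1-\mu^i_t)e^{-\eta b_t}\big)\le-\eta\,\ell_t(\boldsymbol{z}^i_t)+\frac{\eta^2}{8}\,.$$

Sum over $t\in B$. Since $W_q=1$ and $W_{s+1}$ is at least each of its two summands:

$$\sum_{t\in B}\ell_t(\boldsymbol{z}^i_t)-\min\left\{\sum_{t\in B}a_t\,,\,\sum_{t\in B}b_t\right\}\le\frac{\ln(2)}{\eta}+\frac{\eta|B|}{8}=\Big(\frac12+\frac18\Big)\sqrt{2\ln(2)|B|}=\beta\sqrt{|B|}\,.\qquad\square$$

### A.2 Lemma 4.2

Write $\boldsymbol{w}_t:=\boldsymbol{w}^i_t$ for $t\in B$, and let $\boldsymbol{w}_{s+1}$ be the next iterate of the same copy of gradient descent. Thus $\boldsymbol{w}_{t+1}$ is the projection onto $\mathcal{X}$ of $\boldsymbol{w}_t-\eta\boldsymbol{g}_t$, where $\boldsymbol{g}_t$ is a subgradient of $\ell_t$ at $\boldsymbol{w}_t$ and $\eta:=D/(G\sqrt{|B|})$. Projection does not increase the distance to $\boldsymbol{\epsilon}_t$, so:

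$$\ell_t(\boldsymbol{w}_t)-\ell_t(\boldsymbol{\epsilon}_t)\le\boldsymbol{g}_t\cdot(\boldsymbol{w}_t-\boldsymbol{\epsilon}_t)\le\frac{\|\boldsymbol{w}_t-\boldsymbol{\epsilon}_t\|_2^2-\|\boldsymbol{w}_{t+1}-\boldsymbol{\epsilon}_t\|_2^2}{2\eta}+\frac{\eta G^2}{2}\,.$$

All distances in $\mathcal{X}$ are at most $D$, so:

$$\|\boldsymbol{w}_{t+1}-\boldsymbol{\epsilon}_{t+1}\|_2^2-\|\boldsymbol{w}_{t+1}-\boldsymbol{\epsilon}_t\|_2^2\le2D\|\boldsymbol{\epsilon}_{t+1}-\boldsymbol{\epsilon}_t\|_2\,.$$

Summing the first inequality over $t\in B$ and using the second for $t<s$ gives:

$$\sum_{t\in B}\big(\ell_t(\boldsymbol{w}_t)-\ell_t(\boldsymbol{\epsilon}_t)\big)\le\frac{1}{2\eta}\left(D^2+2D\sum_{t=q}^{s-1}\|\boldsymbol{\epsilon}_{t+1}-\boldsymbol{\epsilon}_t\|_2\right)+\frac{\eta G^2|B|}{2}\,.$$

Substituting the value of $\eta$ gives the lemma. □
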